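\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theo}{Theorem}
\newtheorem{defi}[theo]{Definition}
\newtheorem{ex}[theo]{Example}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}

\title[Output-polynomial Multiobjective Linear Programming]{Two output-polynomial methods for Multiobjective Linear Programming with small subdeterminants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Blanco, Puerto and Ben-Ali encode the Pareto-optimal extreme points of a MultiObjective Linear Program (MOLP) in a grid, determined by a common multiple $M$ of the basis determinants and a bound $K$ on the variables. They recover these points from semidefinite programs whose size is not polynomially bounded. We prove that, when $M$, $K$ and the number of objectives are fixed, all these points can be listed in time polynomial in the input and the output, however degenerate the problem is. The key is a counting theorem: a feasible region with $v$ vertices contains at most $v^{O((KM)^{10})}$ grid points, in any dimension. For totally unimodular constraints we remove the bound on the variables. In particular, the vertices of every polytope with a totally unimodular matrix and an arbitrary right-hand side can be listed in output-polynomial time. The restriction on the number of objectives cannot be dropped unless $\mathrm{P}=\mathrm{NP}$.
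\end{abstract}

\maketitle

\section{Introduction}

Interior point methods solve linear programs in polynomial time regardless of degeneracy. Multiobjective Linear Programming (MOLP) has no comparable guarantee. Its solution can be exponentially large, so the natural goal is an \emph{output-polynomial} algorithm, whose running time is polynomial in the sizes of the input and the output together.

Simplex-type methods (Yu and Zeleny \cite{YZ}, Steuer \cite{Steuer}) walk through the efficient bases, which may be exponentially more numerous than the extreme points they represent. Objective space methods (Benson \cite{Benson}, Ehrgott, L\"ohne and Shao \cite{ELS}) are output-polynomial for a fixed number of objectives (B\"okler and Mutzel \cite{BM}). However, they list the nondominated vertices of the image of the feasible region, and not the Pareto-optimal extreme points of the region itself. The latter task contains the enumeration of the vertices of a polytope; see \cite{BEMM}.

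Blanco, Puerto and Ben-Ali \cite{BPB} proposed an interior point approach to this task. If $M$ is the least common multiple of the basis determinants, every extreme point lies in the grid $\frac1M\Z^n$. They describe Pareto-optimal points of this grid by polynomial equations, whose degrees depend on $M$ and on the bounds on the variables, and they solve the equations by semidefinite programming. They call the method pseudo-polynomial, and they point out two weaknesses. The relaxation order is not polynomially bounded, and the equations may have extra solutions that are not extreme points. This raises the question of whether small values of these numerical parameters really make the problem tractable.

No output-polynomial algorithm is known for listing the vertices of an arbitrary polytope. For unbounded polyhedra none exists unless $\mathrm{P}=\mathrm{NP}$, if the extreme directions are not counted in the output (Khachiyan et al.\ \cite{KBBEG}). Such algorithms are known for simple and for simplicial polytopes \cite{AF,BFM}, for $0/1$ polytopes \cite{BL}, and for polytopes of bounded branch-width \cite{RS}. Among totally unimodular systems, Provan \cite{Provan} treated network polyhedra and their duals, and Elbassioni and Makino \cite{EM} treated covering polyhedra $\{x\ge0: Ax\ge\mathbf 1\}$ with a $0/1$ matrix. For bounded subdeterminants, the algorithm of Bludov et al.\ \cite{Bludov} depends on the size of a triangulation of the normal fan, which can far exceed the number of vertices.

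The goal of this paper is to answer the above question affirmatively, for any fixed number of objectives and without nondegeneracy assumptions. We prove two results.
\begin{enumerate}
\item If $M$ is fixed and the variables, including surplus variables, range over intervals of fixed length $K$, then the Pareto-optimal extreme points can be listed in output-polynomial time (Theorem \ref{t:grid}). The method needs only an interior point solver for linear programs and linear algebra. It works because a polytope of this kind with $v$ vertices has at most $v^{O((KM)^{10})}$ grid points (Theorem \ref{t:count}).
\item If the constraint matrix is totally unimodular, then no bound on the variables is needed, and the right-hand side may be arbitrary (Theorem \ref{t:tu}).
\end{enumerate}
To the best of our knowledge, both results are new already for the zero objective, that is, for vertex enumeration. The first extends the $0/1$ case $M=K=1$ to all fixed $M$ and $K$. The second covers, in terms of total running time, the network, dual network and covering polyhedra mentioned above.

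The closest predecessor of the counting theorem is due to Bhargava, Saraf and Volkovich \cite{BSV}. They show that a lattice polytope in $[0,K]^n$ with $v$ vertices has at most $v^{O(K^2\log n)}$ lattice points, and that the factor $\log n$ is necessary in general. We remove the dependence on the dimension when $M$ is bounded. Like them, we use Maurey's sampling argument. We combine it with an encoding argument inspired by work on the sunflower lemma \cite{ALWZ,Rao}. For the second result we follow Provan in passing to tangent cones, and Elbassioni and Makino in using Seymour's decomposition. The new ingredient is a way of splitting an arbitrary totally unimodular cone that adds only a constant number of extreme rays. Our exponents are large, and the interest of the results is theoretical.

Section \ref{s:molp} reduces MOLP to the enumeration of vertices of efficient faces and shows that the number of objectives must be restricted. Section \ref{s:grid} proves the counting theorem and derives the first method. Section \ref{s:tu} develops the second method and ends with an example. Section \ref{s:conc} contains the conclusions.

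\section{Multiobjective linear programs and their efficient faces}\label{s:molp}

We consider the problem
\begin{equation}
v\text{-}\min\; Cx \qquad \text{s.t.}\quad x\in P:=\{x\in\R^n: Ax=b,\ l\le x\le u\},\tag{MOLP}\label{molp}
\end{equation}
where $A\in\Z^{m\times n}$ has rank $m$, the data $C\in\R^{k\times n}$, $b$, $l$, $u$ are rational, and $P\neq\emptyset$. Inequality constraints are included by means of surplus variables. We write $L$ for the encoding length of the data. Every nonempty face of $P$ has the same form, with the same $A$ and $b$, since it is obtained by fixing some variables at one of their bounds.

\begin{defi}
A point $x\in P$ is \emph{Pareto-optimal} if there is no $x'\in P$ with $Cx'\le Cx$ and $Cx'\neq Cx$. We denote by $N$ the number of Pareto-optimal extreme points of $P$. A face is \emph{efficient} if all its points are Pareto-optimal.
\end{defi}

For $\lambda\in\R^k$, let $f(\lambda)=\min\{\lambda^tCx:x\in P\}$, and let $P_\lambda$ be the face on which the minimum is attained.

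\begin{lem}\label{l:weights}
One can compute in polynomial time a number $\delta>0$ such that the Pareto-optimal set is the union of the faces $P_\lambda$ over
$\lambda\in\Lambda:=\{\lambda:\ \lambda\ge\delta\mathbf 1,\ \mathbf 1^t\lambda=1\}$.
\end{lem}

\begin{proof}
By Isermann's theorem \cite{Isermann}, $x$ is Pareto-optimal if and only if $x\in P_\lambda$ for some $\lambda>0$. By duality and scaling, this is equivalent to the solvability of a linear system in $(\lambda,y)$. It consists of $\lambda\ge\mathbf 1$ and of sign conditions on $C^t\lambda-A^ty$, determined by the bounds that are active at $x$. The coefficients are entries of $A$ and $C$. Hence, if the system is solvable, it has a solution whose size is at most a fixed polynomial in $L$ \cite[Theorem 10.1]{Schrijver}. Normalizing $\lambda$ gives the claim.
\end{proof}

The next lemma is essentially the dual algorithm of \cite{ELS}, as analyzed in \cite{BM}. We include a proof because we need faces of $P$ rather than of its image.

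\begin{lem}\label{l:faces}
One can compute at most $(N+1)^k$ efficient faces whose union is the Pareto-optimal set. This takes $O(n)(N+1)^{k+1}$ linear programs and linear systems of size polynomial in $L$.
\end{lem}

\begin{proof}
Maintain a nonempty list $V$ of Pareto-optimal extreme points, and let
\[
D_V=\{(\lambda,t):\ \lambda\in\Lambda,\ t\le\lambda^tCx\ \text{ for all }x\in V\}.
\]
This polyhedron has dimension at most $k$ and is given by $|V|+k$ inequalities. Its vertices are found by trying $\binom{|V|+k}{k}\le(N+1)^k$ linear systems. If some vertex $(\lambda,t)$ has $f(\lambda)<t$, add an extreme point of $P_\lambda$ to $V$ and repeat. The added point is new and Pareto-optimal, so there are at most $N$ rounds.

At the end, every vertex $(\lambda^j,t_j)$ of $D_V$ satisfies $t_j=f(\lambda^j)$. Let $\lambda\in\Lambda$ and $x\in P_\lambda$. The point $(\lambda,f(\lambda))$ lies in $D_V$, whose only extreme direction is $(0,-1)$. Thus there is a convex combination $\lambda=\sum_j\theta_j\lambda^j$ with $f(\lambda)\le\sum_j\theta_jt_j$, that is,
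\[
\sum_j\theta_j\bigl((\lambda^j)^tCx-f(\lambda^j)\bigr)\le0 .
\]
All the terms are nonnegative, so $x\in P_{\lambda^j}$ for some $j$. By Lemma \ref{l:weights}, the faces $P_{\lambda^j}$ are as required. The variables fixed on each of them are identified with $2n$ linear programs.
\end{proof}

Each efficient face has at most $N$ vertices. For fixed $k$, it therefore suffices to list the vertices of a face in output-polynomial time. The following simple reduction, in the spirit of \cite{KBBEG,BEMM}, shows that $k$ cannot be left unrestricted.

\begin{prop}\label{p:hard}
Unless $\mathrm{P}=\mathrm{NP}$, no output-polynomial algorithm lists the Pareto-optimal extreme points of \eqref{molp} when $k$ is part of the input. This holds even if $A$ is a network matrix, $l=0$, $u=\mathbf 1$, and $C$ has $0/1$ entries.
\end{prop}

\begin{proof}
Take a 3-CNF formula in $h\ge4$ variables. Build a digraph with nodes $0,\dots,h$. It has two arcs from $i-1$ to $i$, one for each literal of the $i$-th variable, and one arc from $0$ to $h$ for each clause. Let $P$ be the polytope of unit flows from $0$ to $h$. Its vertices are the clause arcs and the truth assignments. For each literal $\ell$, minimize the flow on the arc $\ell$ plus the flow on the arcs of the clauses containing $\neg\ell$.

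An assignment that falsifies a clause is dominated by the arc of that clause. Now let $\sigma$ be a satisfying assignment. A flow that is at least as good as $\sigma$ has value zero in the objective of every false literal. It therefore uses no false literal and no clause arc, so it equals $\sigma$. Hence the Pareto-optimal assignments are exactly the satisfying ones.

If the formula is unsatisfiable, $N$ is at most the number of clauses. Running an output-polynomial algorithm for the corresponding amount of time thus decides satisfiability.
\end{proof}

\section{A grid of polynomial size encoding the Pareto-optimal set}\label{s:grid}

In this section $b$, $l$ and $u$ are integral, and $K\ge1$ is an integer with $u_j-l_j\le K$ for all $j$. We let $M$ be a positive integer such that
\begin{equation}\label{eq:M}
MA_B^{-1}A\ \text{ and }\ MA_B^{-1}b\ \text{ are integral for every basis }A_B\text{ of }A.
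\end{equation}
The least common multiple of the basis determinants, used in \cite{BPB}, satisfies \eqref{eq:M}. Often a much smaller number does. For example, $M=2$ works for incidence matrices of bidirected graphs, whose determinants are unbounded (see \cite{AK}).

We use \eqref{eq:M} only through the following consequence of the formula for a basic solution.
\begin{itemize}
\item[(R)] If $\beta$ is an integer multiple of $b$ and $l',u'$ are integral, then every vertex of $\{x:Ax=\beta,\ l'\le x\le u'\}$ lies in $\frac1M\Z^n$.
\end{itemize}

Let $v$ be the number of vertices of $P$, and let $\G=P\cap\frac1M\Z^n$. We call the $2n$ functions $x_j-l_j$ and $u_j-x_j$ the \emph{slacks}. They take values in $[0,K]$ on $P$. At a point of $\G$, each slack is either zero or at least $1/M$.

We first show that a face with a well-centered point has logarithmic dimension. The upper estimate of the volume in the proof is a standard application of Maurey's argument \cite{Pisier}; compare \cite{CP}.

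\begin{lem}\label{l:dim}
Let $F$ be a face of $P$, let $z\in F$, and let $\eta>0$. Suppose that each slack either vanishes on $F$ or is at least $\eta$ at $z$. Then $\dim F\le t\log_2v$, where $t=\lceil25K^2M^2/\eta^2\rceil$.
\end{lem}

\begin{proof}
Let $d=\dim F\ge1$ and $\Sigma=\{j:l_j<z_j<u_j\}$. The direction space of $F$ is
\[
W=\{y:\ Ay=0,\ y_j=0\text{ for }j\notin\Sigma\}.
\]
With $B=\{y\in W:\|y\|_\infty\le1\}$, we have $z+\eta B\subseteq F$. Choose $d$ coordinates such that the projection $\pi:W\to\R^d$ onto them is bijective.

For $y\in W$, the polytope $\{w:Aw=0,\ \lfloor y\rfloor\le w\le\lceil y\rceil\}$ is nonempty and contained in $W$. By (R) it contains a point $w\in\frac1M\Z^n$, and $y-w\in B$. Thus the translates of $\pi(B)$ by $\frac1M\Z^d$ cover $\R^d$. It follows that $\vol\pi(B)\ge M^{-d}$, and so
\[
\vol\pi(F)\ge(\eta/M)^d .
\]

On the other hand, every point of $\pi(F)$ is the mean of a random projected vertex of $F$. Each coordinate of this random vector has variance at most $K^2/4$. The average of $t$ independent samples therefore has expected squared distance at most $dK^2/(4t)$ from the point. Hence $\pi(F)$ is covered by at most $v^t$ Euclidean balls of radius $K\sqrt{d/(4t)}$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so each of these balls has volume at most
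\[
\Bigl(\frac{5K}{2\sqrt t}\Bigr)^d\le\Bigl(\frac{\eta}{2M}\Bigr)^d .
\]
Comparing the two estimates gives $2^d\le v^t$.
\end{proof}

We can now bound the number of grid points, including the extra points that are not vertices.

\begin{theo}\label{t:count}
There is an absolute constant $c$ such that $|\G|\le v^{\,c(KM)^{10}}$.
\end{theo}

\begin{proof}
We may assume $v\ge2$. Put
\[
p=\frac1{KM},\qquad q=\frac p4,\qquad\varepsilon=\frac{p^2}{120}.
\]
We organize $\G$ into a tree and show that the vertices of $P$ reveal a fixed fraction of the information needed to locate a point in it.

\smallskip
\emph{Balanced sets are small.} Call a nonempty set $Z\subseteq\G$ \emph{balanced} if each slack either vanishes on $Z$ or is positive on at least $\varepsilon|Z|$ of its points. Let $F$ be the face defined by the slacks that vanish on such a set $Z$. At the centroid of $Z$, all the other slacks are at least $\varepsilon/M$. Lemma \ref{l:dim} gives $\dim F\le t\log_2v$ with $t=360000K^6M^8$. A point of $F$ is determined by $\dim F$ suitably chosen coordinates, and on $\G$ each coordinate takes at most $KM+1$ values. Hence
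\begin{equation}\label{eq:Q}
|Z|\le Q:=v^{\,t\log_2(KM+1)}.
\end{equation}

\smallskip
\emph{The tree.} The nodes are nonempty subsets of $\G$, and the root is $\G$. The children of a node $Z$ are obtained as follows. Start with all of $Z$. While the remaining set is not balanced, choose a slack that is positive on a nonzero fraction, smaller than $\varepsilon$, of the remaining points, and remove those points.

Let $s_1,s_2,\dots$ be the chosen slacks and $Z_1,Z_2,\dots$ the removed sets. The sets $Z_i$ are the children of $Z$, and $|Z_i|<\varepsilon|Z|$. What remains at the end is a balanced set, the \emph{core} of $Z$. Each point of $\G$ lies in the core of exactly one node.

We say that a vertex $w$ of $P$ \emph{points to} the child $Z_i$ if $i$ is the first index with $s_i(w)>0$. For each $x\in\G$, fix a probability distribution $\mu_x$ on the vertices of $P$ with mean $x$. We claim that
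\begin{equation}\label{eq:point}
x\in Z_i\quad\Longrightarrow\quad\Pr_{w\sim\mu_x}[\,w\text{ points to }Z_i\,]\ge p.
\end{equation}
Indeed, $s_1,\dots,s_{i-1}$ vanish at $x$, and hence on the support of $\mu_x$. Moreover, $s_i(w)$ lies in $[0,K]$ and has mean $s_i(x)\ge1/M$. It is therefore positive with probability at least $p$.

\smallskip
\emph{A random walk.} Fix a vertex $w$ and start at the root. At a node $Z$, do one of the following.
\begin{itemize}
\item With probability $q$, output a uniformly random point of the core of $Z$ and stop.
\item With probability $q$, move to the child to which $w$ points.
\item With probability $1-2q$, draw a uniformly random point of $Z$ and move to the child that contains it.
\end{itemize}
If the required child does not exist, stop without output. Let $R_w(x)$ be the probability that the output is $x$. Then $\sum_{x\in\G}R_w(x)\le1$.

Fix $x\in\G$. Let $\G=Z^0\supset Z^1\supset\dots\supset Z^h$ be the path to the node whose core contains $x$, and put $\omega_j=\ln(|Z^{j-1}|/|Z^j|)$. Since $16e^2<120$, we have
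\[
\omega_j\ge\ln(1/\varepsilon)\ge2\ln(4e/p),\qquad\sum_j\omega_j\le\ln|\G|.
\]
Let $\rho_j(w)$ be the probability of the step from $Z^{j-1}$ to $Z^j$. It is always at least $(1-2q)e^{-\omega_j}$, and it is at least $q$ if $w$ points to $Z^j$. As $\ln(1-2q)\ge-4q=-p$, both cases are covered by
\[
\ln\rho_j(w)\ge-\omega_j-p+\mathbf 1[\,w\text{ points to }Z^j\,]\,\bigl(\omega_j-\ln(4/p)\bigr).
\]
The last factor is positive. Taking expectations over $w\sim\mu_x$ and using \eqref{eq:point}, we obtain
\[
\mathbb E\ln\rho_j(w)\ge-\omega_j+p\bigl(\omega_j-\ln(4e/p)\bigr)\ge-(1-p/2)\,\omega_j .
\]
By \eqref{eq:Q}, $R_w(x)\ge(q/Q)\prod_j\rho_j(w)$. Consequently, some vertex $w$ satisfies
\[
R_w(x)\ge\frac qQ\,|\G|^{-(1-p/2)}.
\]

Summing over $x\in\G$ gives
\[
v\ge\sum_w\sum_{x\in\G}R_w(x)\ge\frac qQ\,|\G|^{p/2}.
\]
Thus $|\G|\le(4KM\,Q\,v)^{2KM}$, and the theorem follows from \eqref{eq:Q}.
\end{proof}

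The exponent must grow with $K$. For instance, the simplex $\{x\ge0:\mathbf 1^tx=K\}$ has $M=1$ and $n$ vertices, and it contains $\binom{n+K-1}{K}$ grid points.

The theorem bounds the size of a backtracking search of the kind used in \cite{BL} for $0/1$ polytopes.

\begin{theo}\label{t:grid}
Given \eqref{molp} with integral $b,l,u$ and a number $M$ satisfying \eqref{eq:M}, all Pareto-optimal extreme points can be listed by solving
\[
O(n)\,(N+1)^{\,k+O(K^{10}M^{20})}
\]
linear programs and linear systems of size polynomial in $L$ and $\log M$. In particular, the problem is solvable in output-polynomial time for fixed $k$, $K$ and $M$.
\end{theo}

\begin{proof}
By Lemma \ref{l:faces}, it suffices to list the vertices of a face with at most $N$ vertices. A face satisfies the same assumptions as $P$, so we denote it again by $P$.

Call $(\xi_1,\dots,\xi_j)\in\frac1M\Z^j$ a \emph{prefix} if some $x\in P$ begins with these coordinates. Given a prefix of length $j<n$, minimize and maximize $x_{j+1}$ over such points $x$. By convexity, its extensions to prefixes of length $j+1$ are given by the multiples of $1/M$ between the two optimal values. Starting from the empty prefix, we thus generate every prefix once. Those of length $n$ form the set $\G$. By (R) this set contains all the vertices, and a rank test identifies them.

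It remains to count the prefixes. Consider the dilated polytope
\[
MP=\{x:Ax=Mb,\ Ml\le x\le Mu\}.
\]
For a prefix $\xi$ of length $j$, fix the first $j$ variables of $MP$ at the integers $M\xi_1,\dots,M\xi_j$. The resulting polytope is nonempty, so by (R) it contains a point of $\frac1M\Z^n$. Distinct prefixes of length $j$ give distinct points. Theorem \ref{t:count}, applied to $MP$ with $KM$ in place of $K$, shows that there are at most $N^{c(KM^2)^{10}}$ prefixes of each length.
\end{proof}

All the linear programs above can be solved by a polynomial interior point method, followed by the usual rounding to an exact optimal vertex. The algorithm also returns the entire Pareto-optimal set, as a union of faces given by their vertices.

\section{Total unimodularity versus Multiobjective Linear Programming}\label{s:tu}

When $K$ is large the grid can be exponentially larger than the set of vertices, as the simplex above shows. In this section we dispense with the grid when $A$ is totally unimodular. The main task is to list the extreme rays of a cone $\{x\ge0:Ax=0\}$.

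We identify a matrix with the list of its columns, and a support with the corresponding sublist. A \emph{circuit} is a minimal linearly dependent sublist. It is \emph{positive} if its dependence can be chosen with positive coefficients. The positive circuits are the supports of the extreme rays of $\{x\ge0:Ax=0\}$, and we write $\nu(A)$ for their number.

A list is \emph{unimodular} if, for each circuit, all the coefficients of its dependence have the same absolute value. Up to an injective linear map, these lists are exactly the columns of totally unimodular matrices.

We use Seymour's decomposition theorem \cite{Seymour} in the following form. For the matrix version and the polynomial algorithm, see \cite[Sections 19.4 and 20.1]{Schrijver}.

\begin{lem}[Seymour]\label{l:seymour}
For a unimodular list $A$ of rank $r\ge6$, one can find in polynomial time one of the following.
\begin{enumerate}
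\item A digraph whose space of circulations is $\ker A$.
\item A digraph whose space of potential differences is $\ker A$.
\item A partition of $A$ into lists $A_X$ and $A_Y$, both of rank less than $r$, such that $U=\lin A_X\cap\lin A_Y$ has dimension at most $2$, together with a set $T$ spanning $U$. The set $T$ has the form
\[
\emptyset,\qquad\{\pm\tau\}\qquad\text{or}\qquad\{\pm\tau,\pm\tau',\pm(\tau+\tau')\}
\]
according as $\dim U$ is $0$, $1$ or $2$, and both $[A_X,T]$ and $[A_Y,T]$ are unimodular.
\end{enumerate}
\end{lem}

Case (3) expresses a $1$-, $2$- or $3$-sum, and $T$ consists of the elements common to the two summands, with both signs. The decomposition is applied after setting aside zero and parallel columns. Parallel columns are then returned to the side of their representative, and zero columns to either side. Both ranks drop, because the sides have at least $1$, $2$ or $4$ nonparallel elements, and hence rank at least $\dim U+1$. The exceptional matroid $R_{10}$ does not appear because it has rank $5$.

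The first two cases are known \cite{RT,PS,Provan}. We recall the arguments.

\begin{lem}\label{l:base}
In cases (1) and (2) of Lemma \ref{l:seymour}, the positive circuits can be listed in output-polynomial time.
\end{lem}

\begin{proof}
In case (1), the positive circuits are the directed cycles. Fix an arc and grow a simple path from its head. Keep an extension only if the tail of the arc can still be reached without revisiting a node. Every branch then produces a cycle.

In case (2), we may assume that the digraph is connected; connectivity here ignores orientations. The positive circuits are the cuts defined by node sets $S$ such that no arc enters $S$, and both $S$ and its complement are connected. Fix an arc $(s,t)$ and look for such sets with $s\in S$ and $t\notin S$.

Maintain a connected set $S_0\ni s$ of included nodes and a set $S_1\ni t$ of excluded nodes. Enlarge $S_0$ repeatedly by the tails of the arcs entering it and by the components of its complement that do not contain $t$. Every solution must contain these nodes, and $S_0$ stays connected. If $S_0$ meets $S_1$, there is no solution. Otherwise the final $S_0$ is itself a solution. Now branch on including or excluding an undecided neighbor of $S_0$. If there is none, $S_0$ is the only solution. Every branch without solutions is detected at once, so the search is output-polynomial.
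\end{proof}

In case (3) we replace each side by a few vectors of $T$. Let
\[
\mathcal C_Y=\{y\ge0:A_Yy\in U\},\qquad\Gamma_Y=A_Y\,\mathcal C_Y\subseteq U.
\]
Call a nonzero $y\in\mathcal C_Y$ a \emph{path} if $\supp y$ is linearly independent and $\lin(\supp y)\cap U$ is a line. If $y$ spans an extreme ray of $\mathcal C_Y$, then the vectors supported on $\supp y$ with image in $U$ form a line. Hence either $A_Yy=0$ or $y$ is a path.

The image of a path is a positive multiple of a vector of $T$, which we call its \emph{direction}. This is clear unless $\dim U=2$. In that case, suppose that $A_Yy=\alpha\tau+\beta\tau'$ is parallel to no vector of $T$. Then $\supp y$ together with any two nonparallel vectors of $T$ is a circuit of $[A_Y,T]$. Unimodularity for the pair $\tau,\tau'$ gives $|\alpha|=|\beta|$, and hence $\beta=-\alpha$. But then $A_Yy=2\alpha\tau-\alpha(\tau+\tau')$, which contradicts unimodularity for the pair $\tau,\tau+\tau'$.

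It follows that $\Gamma_Y$ is generated by directions of paths. Let $G_Y\subseteq T$ be an \emph{inclusion-minimal} set of directions of paths that generates $\Gamma_Y$. Such a set can be found in polynomial time. For each vector of $T\cap\Gamma_Y$, compute a preimage in $\mathcal C_Y$ by linear programming and decompose it into extreme rays. Collect the directions that occur, and discard redundant ones one at a time. Define $G_X$ in the same way, and put
\[
A'=[A_X,G_Y],\qquad A''=[G_X,A_Y].
\]
Both lists are unimodular, by Lemma \ref{l:seymour}.

\begin{lem}\label{l:replace}
The following statements hold, and so do their analogues for $A''$ and $Y$.
\begin{enumerate}
\item $\nu(A')\le\nu(A)+5$.
\item The part in $X$ of any positive circuit of $A$ is the union of the parts in $X$ of at most two positive circuits of $A'$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) The list $T$ has at most five positive circuits, namely three opposite pairs and two triangles. It therefore suffices to map the positive circuits of $A'$ that meet $X$ injectively to positive circuits of $A$.

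Let $(x,\gamma)\ge0$ be the dependence of such a circuit, so that $A_Xx+G_Y\gamma=0$ and $x\ne0$. If $\gamma=0$, it is already a circuit of $A$. Otherwise $\supp x$ and $\supp\gamma$ are both independent, and $z=G_Y\gamma$ is a nonzero vector of $\Gamma_Y$. We choose $y\ge0$ with $A_Yy=z$ as follows.
\begin{itemize}
\item If $\supp\gamma$ is a single vector, let $y$ be a path with that direction. Then $\lin(\supp y)\cap U$ is a line.
\item If $\supp\gamma$ has two vectors, they span $U$. Since $(x,\gamma)$ defines a circuit, $\lin(\supp x)\cap U$ is a line. Let $y$ be any vertex of $\{y\ge0:A_Yy=z\}$.
\end{itemize}
In both cases, $\supp x$ and $\supp y$ are independent, and their spans meet exactly in the line through $z$. Hence $(x,y)$ is the dependence of a positive circuit of $A$.

This circuit determines $x$ up to scaling, and so it determines $z$ up to the same factor. It remains to see that $z$ determines $\gamma$. Suppose that $z$ lay in the relative interiors of the cones generated by two different independent subsets of $G_Y$. Since $\dim U\le2$, a generator of one cone would lie in the relative interior of the other. That generator would be redundant, contrary to the minimality of $G_Y$. The map is therefore injective.

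(2) Let $(x,y)$ be the dependence of a positive circuit of $A$. The claim is trivial if $x=0$ or $y=0$. Otherwise $\supp x$ is independent, and $A_Yy=-A_Xx$ lies in $\Gamma_Y$. Write $A_Yy=G_Y\gamma$ with $\gamma\ge0$ of independent support. The dependences among the columns in $\supp x\cup\supp\gamma$ form a space of dimension at most $\dim U\le2$. Thus $(x,\gamma)$ lies in a face of dimension at most $2$ of the cone $\{\xi\ge0:A'\xi=0\}$. It is therefore a nonnegative combination of at most two extreme rays of this cone.
\end{proof}

\begin{theo}\label{t:cone}
The positive circuits of a totally unimodular matrix $A$ can be listed in time polynomial in the size of $A$ and in $\nu(A)$.
\end{theo}

\begin{proof}
Let $A$ have rank $r$ and $n$ columns. If $r\le5$, test all sets of at most six columns. Otherwise apply Lemma \ref{l:seymour}. In cases (1) and (2), use Lemma \ref{l:base}.

In case (3), list the positive circuits of $A'$ and $A''$ recursively. Take at most two circuits of each list, form the union of their parts in $X$ and in $Y$ respectively, and test whether the result is a positive circuit of $A$. By Lemma \ref{l:replace}(2), this finds all of them, with at most $(\nu(A')+1)^2(\nu(A'')+1)^2$ tests. Repetitions are removed.

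The ranks $r'$ and $r''$ of $A'$ and $A''$ satisfy $r',r''\le r-1$ and $r'+r''\le r+2$. By induction, case (3) occurs at most $\max\{0,r-3\}$ times in the whole recursion. Indeed, if $r',r''\ge3$, the count is at most $1+(r'-3)+(r''-3)\le r-3$. If one of them is less than $3$, it is at most $1+(r-4)$.

Hence there are $O(r)$ recursive calls. Each list that occurs has at most $n+6r$ columns and, by Lemma \ref{l:replace}(1), at most $\nu(A)+5r$ positive circuits. Each list can be brought to totally unimodular form by row operations, so the entries do not grow. The total time is therefore polynomial.
\end{proof}

\begin{theo}\label{t:tu}
\leavevmode
\begin{enumerate}
\item Let $H$ be totally unimodular, let $h$ be any rational vector, and suppose that $\{x:Hx\ge h\}$ is a pointed polyhedron. Its vertices and extreme directions can be listed in time polynomial in the input size and in their total number.
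\item If $A$ is totally unimodular, the Pareto-optimal extreme points of \eqref{molp} can be listed in time $(N+1)^{k+O(1)}L^{O(1)}$, for arbitrary rational $C$, $b$, $l$ and $u$.
\end{enumerate}
\end{theo}

\begin{proof}
(1) Let $v$ be the total number of vertices and extreme directions. Consider a vertex with set of active rows $I$, and choose a basis $B\subseteq I$. The matrix $D=H_{I\setminus B}H_B^{-1}$ is totally unimodular, since pivoting preserves this property. The map $y\mapsto H_Iy$ takes the tangent cone at the vertex bijectively onto
\[
\{(s,s')\ge0:\ Ds-s'=0\}.
\]
The extreme rays of the tangent cone correspond to the edges at the vertex. Distinct edges lead to distinct neighbors or have distinct extreme directions, so there are at most $v$ of them. Theorem \ref{t:cone} lists them in time polynomial in $v$ and the input size, and a ratio test follows each one.

The graph of a pointed polyhedron is connected, and every extreme direction is the direction of an unbounded edge. A graph search from one vertex, found by linear programming, therefore produces the whole output.

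(2) Every face of $P$ is described by a system of inequalities whose matrix consists of $A$, $-A$ and signed unit rows. This matrix is totally unimodular. Apply (1) to each of the faces given by Lemma \ref{l:faces}.
\end{proof}

The following example shows why the choice of $G_Y$ matters.

\begin{ex}
Take a directed cycle on the nodes $a_1,b_1,\dots,a_g,b_g$, in this order, with $g\ge2$ and $a_{g+1}=a_1$. Add an arc from each $b_i$ to a common sink, and let $A$ be the incidence matrix. There is only one directed cycle, so $\nu(A)=1$.

Let $Y$ consist of the arcs $(a_i,b_i)$ and $(b_i,a_{i+1})$, and let $X$ contain the others. Then $\dim U=2$, and $T$ consists of the six possible arcs on $\{a_i,b_i,a_{i+1}\}$. Three of them lie in $\Gamma_Y$: the two arcs of $Y$ and the shortcut $(a_i,a_{i+1})$.

Replacing $Y$ by all three feasible arcs would double the number of directed cycles. Doing so for every $i$ would produce $2^g$ cycles from an instance that has one. The set $G_Y$ omits the shortcut and leaves the number of cycles unchanged.
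\end{ex}

\section{Conclusions}\label{s:conc}

The two numerical parameters in the encoding of \cite{BPB} do control the complexity of MOLP, provided that the running time is measured against the output. For fixed $M$ and $K$, the extra grid points are only polynomially many, and for a fixed number of objectives a polynomial number of linear programs yields all the Pareto-optimal extreme points. For totally unimodular constraints, the bound on the variables is unnecessary. By Proposition \ref{p:hard}, neither result extends to an unrestricted number of objectives unless $\mathrm{P}=\mathrm{NP}$.

We have not settled the common generalization of the two results, in which $M\ge2$ is fixed and $K$ is arbitrary. By the argument of Theorem \ref{t:tu}, it reduces to listing the positive circuits of a matrix satisfying \eqref{eq:M}. Nor do we know whether Theorem \ref{t:count} remains true when only the original variables, and not the surplus variables, have bounded range. Finally, we have made no attempt to optimize the exponent in that theorem.

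\end{document}
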